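# A Short Convergence Proof for Incremental Methods in Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhu, So, and Lee proved that the incremental subgradient, proximal point, and prox-linear methods reach an $\varepsilon$-nearly stationary point of a weakly convex finite sum within $\mathcal O(\varepsilon^{-4})$ cycles. We give a shorter proof of this theorem. The idea is to test the subgradient inequalities of all the components with a common *displacement*. Their average then describes a whole cycle as one approximate subgradient step, with no loss in the weak convexity constant. The resulting bound has one term instead of two and covers a wider range of Moreau envelopes. The same inequality also yields the authors' local linear convergence theorem under sharpness, with its exact constants.

## 1. Introduction

This paper concerns the problem

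$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

Every $f_i:\mathbb R^n\to\mathbb R$ is *$\tau$-weakly convex* for some $\tau>0$, meaning that $f_i+\frac\tau2\|\cdot\|^2$ is convex [13]. The minimum value $f^\star$ is assumed to be attained, and $\mathcal X$ denotes the set of minimizers. Our aim is to reprove the main theorem of Li, Zhu, So, and Lee [11, Theorem 1] on global convergence. We also reprove its companion [11, Theorem 2] on local linear convergence.

### 1.1. The Algorithms

Cycle $k$ uses a stepsize $\mu_k>0$. It begins at $x_{k,0}=x_k$, takes one step for each $i=1,\dots,m$, and ends at $x_{k+1}=x_{k,m}$. There are three choices for the step.

**Incremental subgradient method:**

$$x_{k,i}\in x_{k,i-1}-\mu_k\,\partial f_i(x_{k,i-1}).\tag{2}$$

**Incremental proximal point method:**

$$x_{k,i}\in\operatorname*{argmin}_x\ f_i(x)+\frac1{2\mu_k}\|x-x_{k,i-1}\|^2.\tag{3}$$

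**Incremental prox-linear method:** Here $f_i=h_i\circ c_i$, where $h_i$ is convex and Lipschitz and $c_i$ has a Lipschitz Jacobian. With the convex model $f_i(x;z)=h_i\big(c_i(z)+\nabla c_i(z)^T(x-z)\big)$, the step is

$$x_{k,i}=\operatorname*{argmin}_x\ f_i(x;x_{k,i-1})+\frac1{2\mu_k}\|x-x_{k,i-1}\|^2.\tag{4}$$

For this method we follow the long version of [11], in which $\tau$ also bounds the model error [10, condition (A4)]:

$$f_i(x;z)\le f_i(x)+\frac\tau2\|x-z\|^2\qquad\text{for all }x,z.\tag{5}$$

This holds whenever $\tau\ge\max_i\operatorname{Lip}(h_i)\operatorname{Lip}(\nabla c_i)$. Section 3 shows that the global theorem of [11] remains true without this convention, whereas the local theorem does not.

### 1.2. Prior Arts

For convex components, method (2) was analyzed by Nedić and Bertsekas [12] and method (3) by Bertsekas [2]. In that setting, a cycle of (2) is known to act as a single approximate subgradient step; see [3, 8]. For weakly convex functions, Davis and Drusvyatskiy [4] analyzed stochastic methods by using the Moreau envelope $f_{1/\widehat\tau}$ as a potential.

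Li, Zhu, So, and Lee [10, 11] brought this potential to incremental methods. For bounded subgradients, any $\widehat\tau>2\tau$, and $\mu_k=1/(m\tau\sqrt{N+1})$, their main theorem states that

$$\min_{0\le k\le N}\|\nabla f_{1/\widehat\tau}(x_k)\|^2\le\frac{C_1}{(\widehat\tau/2-\tau)\sqrt{N+1}}+\frac{C_2}{(\widehat\tau/2-\tau)(N+1)},\tag{6}$$

with $C_1,C_2>0$ independent of $N$. Later work treats the Stiefel manifold [9] and, through differential inclusions, locally Lipschitz components [7].

The closest earlier proof is the one in [10]. It follows the envelope through every inner step, so it must compare $m$ different proximal points in each cycle. Its bound involves the Lipschitz constant $\widehat\tau/(\widehat\tau-\tau)$ of the proximal mapping, and a separate recursion is derived for the linear rate.

Fixing one comparison point $y$ for the whole cycle, as in the convex analysis, removes only part of this work. It leaves $m$ different quadratic terms $\frac\tau2\|y-x_{k,i}\|^2$ to be estimated. The usual estimate $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ then doubles $\tau$ and creates a second error term. This suggests a question:

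> *Can a cycle be treated as a single step, without comparing either proximal points or quadratic terms?*

It can. We compare the point $z_i$ at which the $i$-th component is used with $z_i+v$, for the same vector $v$ throughout the cycle. Every quadratic term is then $\frac\tau2\|v\|^2$. Only function values have to be moved, and Lipschitz continuity does this in one line. The proof needs no recursion inside a cycle and no continuity estimate for the proximal mapping.

The view of a cycle as an approximate subgradient step comes from the convex theory cited above, and approximate subgradients of weakly convex functions are studied in, e.g., [1]. The envelope calculation in Theorem 1 is that of [4]. The induction in Theorem 2 follows the pattern of [5, 6, 10]. Our contribution is Lemma 1, proved by a common displacement, which reduces both theorems to these single-step arguments.

## 2. Main Convergence Results

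### 2.1. Preliminaries

**Subdifferential.** The Fréchet subdifferential $\partial\sigma(z)$ consists of the vectors $g$ with $\sigma(z+v)\ge\sigma(z)+\langle g,v\rangle+o(\|v\|)$ as $v\to0$. If $\sigma:\mathbb R^n\to\mathbb R$ is $\tau$-weakly convex, then $\partial\sigma(z)$ is nonempty and each of its elements satisfies

$$\langle g,v\rangle\le\sigma(z+v)-\sigma(z)+\frac\tau2\|v\|^2\qquad\text{for all }v.\tag{7}$$

This is the ordinary subgradient inequality for the convex function $\sigma+\frac\tau2\|\cdot\|^2$.

**Sharpness Property.** For $\alpha>0$, the function $f$ is *$\alpha$-sharp* if

$$f(x)-f^\star\ge\alpha\operatorname{dist}(x,\mathcal X)\qquad\text{for all }x.\tag{8}$$

**Moreau Envelope.** For $\widehat\tau>\tau$, let

$$f_{1/\widehat\tau}(x)=\min_y\ f(y)+\frac{\widehat\tau}2\|y-x\|^2.$$

The function being minimized is $(\widehat\tau-\tau)$-strongly convex, so it has a unique minimizer $\bar x$. Clearly $f_{1/\widehat\tau}\ge f^\star$. It is standard (see [4]) that the envelope is differentiable, with

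$$\nabla f_{1/\widehat\tau}(x)=\widehat\tau(x-\bar x).\tag{9}$$

A point $x$ is *$\varepsilon$-nearly stationary* if this gradient has norm at most $\varepsilon$.

### 2.2. Global Convergence

We work under the same assumption as [11].

**Assumption 1** (bounded subgradients). *There is $L>0$ such that $\|g\|\le L$ for all $i$, all $x\in\mathbb R^n$, and all $g\in\partial f_i(x)$.*

Each $f_i$ is then $L$-Lipschitz, and so is $f$. Indeed, applying (7) on $p$ equal pieces of a segment gives $f_i(z)-f_i(z+v)\le L\|v\|+\frac{\tau}{2p}\|v\|^2$, and we let $p\to\infty$.

We write a whole cycle as one step, defining $t_k$ and $g_k$ by

$$t_k=m\mu_k,\qquad x_{k+1}=x_k-t_kg_k.$$

**Lemma 1.** *Under Assumption 1, each of the three methods satisfies $\|g_k\|\le L$ and*

$$\langle g_k,v\rangle\le f(x_{k+1}+v)-f(x_k)+\frac\tau2\|v\|^2+\frac54t_kL^2\qquad\text{for all }v\in\mathbb R^n.\tag{10}$$

**Proof.** Write $x_{k,i}=x_{k,i-1}-\mu_kg_{k,i}$, so that $g_k=\frac1m\sum_ig_{k,i}$. We claim that, for some $z_i\in\{x_{k,i-1},x_{k,i}\}$ and all $v$,

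$$\|g_{k,i}\|\le L,\qquad\langle g_{k,i},v\rangle\le f_i(z_i+v)-f_i(z_i)+\frac\tau2\|v\|^2+\frac14\mu_kL^2.\tag{11}$$

In (2) we have $g_{k,i}\in\partial f_i(x_{k,i-1})$. In (3), optimality gives $g_{k,i}\in\partial f_i(x_{k,i})$. In both cases (11) follows from Assumption 1 and (7).

For (4), put $z=z_i=x_{k,i-1}$, $g=g_{k,i}$, and $\ell=f_i(\cdot\,;z)$. Optimality gives $g\in\partial\ell(z-\mu_kg)$. Pick any $u\in\partial\ell(z)$. By (5) and $\ell(z)=f_i(z)$, we have $u\in\partial f_i(z)$, so $\|u\|\le L$. The convex subgradient inequalities for $g$ and then for $u$ give

$$\ell(z+v)\ge\ell(z-\mu_kg)+\langle g,v+\mu_kg\rangle\ge\ell(z)+\langle g,v\rangle-\mu_k\|g\|\,(L-\|g\|).$$

Setting $v=0$ shows that $\|g\|\le L$. The rest of (11) follows from (5) and $\|g\|(L-\|g\|)\le L^2/4$.

The polygonal path $x_{k,0},\dots,x_{k,m}$ thus has length at most $t_kL$. It passes through $z_i$, so $\|z_i-x_k\|+\|z_i-x_{k+1}\|\le t_kL$. By Lipschitz continuity,

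$$f_i(z_i+v)-f_i(z_i)\le f_i(x_{k+1}+v)-f_i(x_k)+t_kL^2.$$

Insert this into (11), average over $i$, and use $\mu_k\le t_k$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\widehat\tau>\tau$. Run any of the three methods from any $x_0$ with any positive stepsizes, and put $\Delta=f_{1/\widehat\tau}(x_0)-f^\star$. Then, for every $N\ge0$,*

$$\min_{0\le k\le N}\|\nabla f_{1/\widehat\tau}(x_k)\|^2\le\frac{\widehat\tau}{\widehat\tau-\tau}\cdot\frac{\Delta+3\widehat\tau L^2\sum_{k=0}^Nt_k^2}{\sum_{k=0}^Nt_k}.\tag{12}$$

*In particular, the choice $\mu_k=1/(m\tau\sqrt{N+1})$ gives*

$$\min_{0\le k\le N}\|\nabla f_{1/\widehat\tau}(x_k)\|^2\le\frac{C_1}{(\widehat\tau-\tau)\sqrt{N+1}},\qquad C_1=\tau\widehat\tau\Delta+\frac{3\widehat\tau^2L^2}{\tau}.\tag{13}$$

**Proof.** Let $F=f_{1/\widehat\tau}$ and $v=\bar x_k-x_k$. Strong convexity of the problem defining $\bar x_k$ gives $f(x_k)\ge f(\bar x_k)+(\widehat\tau-\frac\tau2)\|v\|^2$. Since $x_{k+1}+v=\bar x_k-t_kg_k$, we also have $f(x_{k+1}+v)\le f(\bar x_k)+t_kL^2$. Hence (10) yields

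$$\langle g_k,v\rangle\le-(\widehat\tau-\tau)\|v\|^2+\frac94t_kL^2.$$

Using $\bar x_k$ as a candidate in the definition of $F(x_{k+1})$, and then (9), we obtain

$$\begin{aligned}F(x_{k+1})&\le f(\bar x_k)+\frac{\widehat\tau}2\|v+t_kg_k\|^2\\&=F(x_k)+\widehat\tau t_k\langle g_k,v\rangle+\frac{\widehat\tau}2t_k^2\|g_k\|^2\\&\le F(x_k)-\frac{\widehat\tau-\tau}{\widehat\tau}\,t_k\|\nabla F(x_k)\|^2+3\widehat\tau t_k^2L^2.\end{aligned}$$

Summing over $k=0,\dots,N$ and using $F\ge f^\star$ proves (12). For (13), substitute $\sum t_k=\sqrt{N+1}/\tau$ and $\sum t_k^2=1/\tau^2$. ∎

When $\widehat\tau>2\tau$, we have $\widehat\tau-\tau>\widehat\tau/2-\tau>0$. Thus (13) implies (6) for every $C_2\ge0$, which proves [11, Theorem 1] and the $\mathcal O(\varepsilon^{-4})$ complexity. It also shows that the second term of (6) can be dropped, and it gives the same rate in the range $\tau<\widehat\tau\le2\tau$.

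### 2.3. Local Linear Convergence

A different choice of $v$ in Lemma 1 proves [11, Theorem 2].

**Assumption 2** (sharpness). *Inequality (8) holds for some $\alpha>0$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\operatorname{dist}(x_0,\mathcal X)\le\frac\alpha{2\tau}$. Run any of the three methods with $\mu_k=\rho^k\mu_0$, where*

$$0<\mu_0\le\frac{\alpha^2}{5m\tau L^2},\qquad0<\sqrt{1-2m\tau\mu_0+\frac{5m^2\tau^2L^2}{\alpha^2}\mu_0^2}\le\rho<1.$$

*Then $\operatorname{dist}(x_k,\mathcal X)\le\rho^k\frac\alpha{2\tau}$ for every $k\ge0$.*

**Proof.** We may assume $\mathcal X\ne\mathbb R^n$. Then (8) and Lipschitz continuity force $\alpha\le L$. Put

$$R_k=\rho^k\frac{\alpha}{2\tau},\qquad s=m\tau\mu_0,\qquad q=\frac{5L^2s^2}{\alpha^2}.$$

The hypotheses give $q\le s\le\frac15$ and $\rho^2\ge1-2s+q$. Moreover, $t_k=2sR_k/\alpha$ and $\tau t_k\le s$.

Suppose that $d=\operatorname{dist}(x_k,\mathcal X)\le R_k$, as is the case for $k=0$. Let $y$ be a point of the closed set $\mathcal X$ nearest to $x_k$, and take $v=y-x_{k+1}$. By (10) and (8),

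$$d^2=\|v-t_kg_k\|^2\ge\|v\|^2-2t_k\langle g_k,v\rangle\ge(1-\tau t_k)\|v\|^2+2\alpha t_kd-\frac52t_k^2L^2.$$

Since $0\le d\le R_k$ and $4s<1$, it follows that

$$(1-s)\|v\|^2\le d\,(d-4sR_k)+2qR_k^2\le(1-4s+2q)R_k^2.$$

Finally, $q\le s$ gives

$$1-4s+2q\le1-3s+q\le(1-s)(1-2s+q)\le(1-s)\rho^2.$$

Therefore $\operatorname{dist}(x_{k+1},\mathcal X)\le\|v\|\le\rho R_k=R_{k+1}$, which completes the induction. ∎

## 3. Remarks on the Prox-Linear Method

Condition (5) is explicit in [10] but is not repeated in [11]. For completeness, suppose that $\tau$ is only a weak convexity constant of the $f_i$. By the assumptions on $h_i$ and $c_i$, inequality (5) still holds with some $\beta\ge\tau$ in place of $\tau$.

**The bound (6) remains valid.** Our proof of (11) applies with $\beta$ in place of $\tau$. Let $\theta=\tau/\beta\in(0,1]$. Weak convexity gives

$$f_i(z_i+\theta v)-f_i(z_i)\le\theta\big(f_i(z_i+v)-f_i(z_i)\big)+\frac{\tau\theta}2\|v\|^2.$$

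Applying the $\beta$-version of (11) to $\theta v$ and dividing by $\theta$, we get

$$\langle g_{k,i},v\rangle\le f_i(z_i+v)-f_i(z_i)+\tau\|v\|^2+\frac{\mu_kL^2}{4\theta}.$$

This is (11) with the larger constants $(2\tau,L/\sqrt\theta)$ in place of $(\tau,L)$. Condition (5) was used only to establish (11), so (12) holds with these constants for every $\widehat\tau>2\tau$. Taking $\mu_k=1/(m\tau\sqrt{N+1})$ gives (6) with $C_1=\frac12\big(\tau\widehat\tau\Delta+3\beta\widehat\tau^2L^2/\tau^2\big)$ and any $C_2\ge0$.

**Theorem 2 fails if (5) is dropped.** Let $m=n=1$, let $h_1(a,b)=|a|+\|b\|$ on $\mathbb R\times\mathbb R^2$, and let $c_1(x)=(x,\cos10x,\sin10x)$. Then $f(x)=|x|+1$. All the other hypotheses hold with $\tau=L=\alpha=1$, $x_0=\frac12$, $\mu_0=\frac15$, and $\rho=\sqrt{4/5}$. The model is

$$f_1(x_0+v;x_0)=|x_0+v|+\sqrt{1+100v^2}.$$

The step $v=x_1-x_0$ does not increase the model, so $\sqrt{1+100v^2}\le1+|v|$ and hence $|v|\le2/99$. Consequently $\operatorname{dist}(x_1,\mathcal X)>0.47>\rho/2$. For the prox-linear method, [11, Theorem 2] must therefore be read with the convention of [10].
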